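# Logarithmically Many Deployments Suffice: Optimal On-Policy Distillation under Unknown Expert Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Online imitation learning can recover a clean expert from noisy labels. For stochastic experts, the known optimal rate assumes that the noise law is given, and it is attained by updating the learner after every episode. We remove both requirements. An adaptive adversary may draw each label from a convex set of distributions associated with the expert, and the learner may collect only $K$ batches of rollouts. For a policy class $\Pi$, one algorithm reaches squared Hellinger error $\varepsilon$ with $O(\chi K|\Pi|^{1/K}/\varepsilon)$ episodes, for any horizon. Here $\chi$ is the largest factor by which corruption can shrink the squared Hellinger distance between two action distributions. We show that $\chi\log|\Pi|/\varepsilon$ is the optimal horizon-free sample complexity, and that $O(\log|\Pi|)$ batches attain it. The tradeoff between batches and episodes is optimal up to constants for deterministic experts, and up to a factor $\log\log|\Pi|$ in general.

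## 1 Introduction

In imitation learning (IL), a learner tries to reproduce an expert's behavior in a sequential task. Offline IL uses the expert's demonstrations. Online IL, which includes on-policy distillation of language models, asks the expert to label the learner's own trajectories [1, 2]. When the expert is clean, offline behavior cloning already needs only about $\log|\Pi|/\varepsilon$ demonstrations for any horizon $H$ [3].

Sriraman, Liu, Hsu and Block [4] showed that noise changes this. If feedback comes from $(1-\eta)\pi^\star+\eta\nu$ instead of the expert $\pi^\star$, offline IL needs exponentially many demonstrations in $H$. Their main online theorem [4, Theorems 3, 8 and 9] has two parts:

- With $\eta$ and $\nu$ known, $O(H^2\log|\Pi|/((1-\eta)^2\varepsilon^2))$ episodes suffice.
- With $\eta$ and $\nu$ unknown, a horizon-free rate holds for deterministic experts and smooth $\nu$.

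Lee, Gil and Kang [5, Theorem 11] then settled the first part. If the noise is $\kappa$-dominated (Section 4), the optimal number of episodes is

$$
\mathsf P(\eta)\cdot\frac{\log|\Pi|}{\varepsilon},\qquad \mathsf P(\eta)=\frac{1-\eta+\eta\min\{\kappa,H/\varepsilon\}}{(1-\eta)^2}.
$$

Two difficulties remain. A teacher's errors rarely follow a known law, and [4] leaves open how far determinism and smoothness can be relaxed when they do not. Also, the algorithms behind these rates redeploy after every episode, whereas rollouts are much easier to collect in a few large batches. Our question is therefore: *which unknown corruptions permit horizon-free imitation, and how often must the learner be redeployed?*

We describe a corruption only by the set of label distributions that it can produce. Our first result holds for every such description.

**Theorem 1** (Informal version of Theorem 3 and Corollary 1). *Suppose corruption can shrink the squared Hellinger distance between action distributions by a factor of at most $\chi\ge1$. Then $K$ batches with $O(\chi K(|\Pi|/\delta)^{1/K}/\varepsilon)$ episodes in total yield, with probability $1-\delta$, a member of $\Pi$ with error at most $\varepsilon$. The expert may be stochastic and the corruption adaptive.*

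The formal version strengthens both parts of the theorem of [4]. It attains the rate of [5] with only $O(\log(|\Pi|/\delta))$ deployments, independently of $H$, $\varepsilon$ and $\eta$. Under a support condition, it keeps that rate when an adversary secretly chooses the noise level of each label. It also extends the unknown-corruption rate of [4] to stochastic experts whose errors fall outside their support, and to general margins.

Our second result shows that little more is possible.

**Theorem 2** (Informal version of Theorem 4). *For each corruption model with $\chi\ge1$, the optimal horizon-free sample complexity is $\Theta(\chi\log|\Pi|/\varepsilon)$. With $K$ batches it is $\Theta(\chi K(|\Pi|^{1/K}-1)/\varepsilon)$ for deterministic experts, and within a factor $O(\log\log|\Pi|)$ of this for stochastic experts.*

Section 2 sets up the problem. Section 3 gives the algorithm, Section 4 applies it, and Section 5 contains the lower bounds. Section 6 discusses limitations and related work. All proofs are in the appendices.

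## 2 Formal Problem Setup and Preliminaries

We consider an MDP with horizon $H$, countably many states, a finite action set $\mathcal A$ and unknown dynamics. States include the time index. Rolling out a policy $\pi$ gives a trajectory $(s_1,a_1,\dots,s_H,a_H)$ with law $\mathbb P^\pi$. The learner knows a finite class $\Pi$ that contains $\pi^\star$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

Write $\mathsf H^2(p,q)=1-\sum_a\sqrt{p(a)q(a)}$. As in [4, 5], the error of a policy is

$$D(\pi)=\mathsf H^2(\mathbb P^{\pi^\star},\mathbb P^\pi).$$

If total rewards lie in $[0,R]$, the regret of $\pi$ is at most $R\sqrt{2D(\pi)}$. It is $O(R\,D(\pi))$ if $\pi^\star$ is deterministic [3, Theorem 2.1].

**Definition 1** (Corruption model). A corruption model is a known family of nonempty compact convex sets $U_s(\pi)\subseteq\Delta(\mathcal A)$. Labels are generated one at a time. Conditionally on everything that has happened so far, a label at state $s$ has some law in $U_s(\pi^\star)$.

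The learner is not told which law was used. Known noise is the case where every set is a singleton.

**Definition 2** ($K$-batch learner). In batch $k\in[K]$, the learner uses the earlier batches to choose $m_k$ policies. It rolls out each of them once, and then receives one label for each step of each rollout. It uses $\sum_k m_k\le n$ episodes and outputs a policy $\hat\pi$.

The online protocol of [4, 5] is the case $K=n$. At a state $s$, define the clean and observable distances

$$
d_s(\pi,\pi')=\mathsf H^2\big(\pi(\cdot|s),\pi'(\cdot|s)\big),\qquad
\tilde d_s(\pi,\pi')=\min_{q\in U_s(\pi),\,q'\in U_s(\pi')}\mathsf H^2(q,q').
$$

**Definition 3** (Hidden error). For $\Lambda\ge1$, let

$$
b(\Lambda)=\max_{\pi\in\Pi}\ \mathbb E^{\pi^\star}\Big[\max_{h\le H}\Big(\min\Big\{1,\sum_{i\le h}d_{s_i}(\pi,\pi^\star)\Big\}-\Lambda\sum_{i\le h}\tilde d_{s_i}(\pi,\pi^\star)\Big)_+\Big].
$$

This quantity involves only states visited by the clean expert. If $d_s(\pi,\pi^\star)\le\Lambda\tilde d_s(\pi,\pi^\star)+c/H$ for all $s$ and $\pi$, then $b(\Lambda)\le c$.

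## 3 A Few Deployments Suffice under Unknown Corruption

A corruption model does not assign a likelihood to each policy. It does provide a test between any two policies, by a classical construction [6, 7].

**Lemma 1.** *There are real functions $\varphi_s(\pi,\pi';a)=-\varphi_s(\pi',\pi;a)$ such that, for all $q\in U_s(\pi')$,*

$$\mathbb E_{a\sim q}\,e^{\varphi_s(\pi,\pi';a)}\le e^{-\tilde d_s(\pi,\pi')/2}.$$

We read $\varphi_s(\pi,\pi';a)$ as evidence for $\pi$ against $\pi'$. These comparisons can form cycles, so they need not rank the policies. We aggregate them by scoring each policy against the *updated* weights, which leads to a fixed-point equation.

**Algorithm 1** (RIVET: Robust Imitation Via Equilibria of Tests).

*Input:* $\Pi$, the corruption model, a number of batches $K$, a batch size $m$, and $\delta\in(0,1)$.

1. Set $w_1=\mathrm{Unif}(\Pi)$ and $\beta=\log(2|\Pi|/\delta)$.
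2. For $k=1,\dots,K$:
   - Draw $m$ policies independently from $w_k$, roll them out, and collect the labels.
   - Let $L_k(\pi,\pi')$ be the sum of $\varphi_s(\pi,\pi';a)$ over the $mH$ state–label pairs $(s,a)$.
   - If $k<K$, let $V_k=\Pi$. Let $V_K=\{\pi:\max_{\pi'}\sum_{j\le K}L_j(\pi',\pi)\le\beta\}$.
   - Choose a distribution $w_{k+1}$ on $V_k$ with
   $$w_{k+1}(\pi)\propto w_k(\pi)\exp\Big(\sum_{\mu}w_{k+1}(\mu)L_k(\pi,\mu)\Big),\qquad\pi\in V_k.\tag{1}$$
3. Return $\hat\pi\sim w_{K+1}$. (If $V_K$ is empty, take $w_{K+1}=w_K$.)

The update retains the one property of Bayes' rule that we need.

**Lemma 2.** *If $V_k\neq\emptyset$, then (1) has a solution. If $\pi^\star\in V_k$, every solution satisfies, for all $f:\Pi\to(0,\infty)$,*

$$
\frac{w_k(\pi^\star)}{w_{k+1}(\pi^\star)}\exp\big(\mathbb E_{w_{k+1}}\log f\big)\le\sum_\pi w_k(\pi)f(\pi)e^{L_k(\pi,\pi^\star)}.
$$

Our main guarantee makes no assumption on the corruption model.

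**Theorem 3.** *Let $n=Km$ and $\Lambda\ge1$. For every labeling process allowed by Definition 1, RIVET returns $\hat\pi\in\Pi$ such that, with probability at least $1-\delta$,*

$$
D(\hat\pi)\lesssim b(\Lambda)+\Lambda\cdot\frac{K(2|\Pi|/\delta)^{1/K}}{n}.
$$

*For $K=\lceil\log(2|\Pi|/\delta)\rceil$, the second term is $O(\Lambda\log(2|\Pi|/\delta)/n)$.*

The algorithm does not use $\Lambda$, so the bound can be optimized over it.

Appendix B contains the proof. Its main step shows that only an $O(\Lambda/(m\varepsilon))$ fraction of the weight can be both inaccurate and poorly tested by a batch. Each batch therefore either multiplies the expert's weight by about $m\varepsilon/\Lambda$, or leaves most of the weight on accurate policies. The first outcome cannot keep occurring once $m\varepsilon/\Lambda\gg|\Pi|^{1/K}$. If the second occurs often enough, $V_K$ contains only accurate policies.

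## 4 Imitating Stochastic Experts with Unknown Corruptions

Following [4], call $\nu$ *$\kappa$-dominated* if $\nu(a|s)\le\kappa(\pi(a|s)+\pi^\star(a|s))$ for every $\pi\in\Pi$ whenever the sum in parentheses is positive. The value $\kappa=\infty$ imposes no condition. Call $\nu$ *$\rho$-smooth* if $\nu(a|s)\le\rho$ always. Below, an adversary may choose every unknown noise parameter afresh for each label.

**Corollary 1.** *In each of the following cases, $K$ batches and $O(\Lambda K(2|\Pi|/\delta)^{1/K}/\varepsilon)$ episodes give $D(\hat\pi)\le\varepsilon$ with probability at least $1-\delta$.*

*(a) Known noise. Both $\eta$ and $\nu$ are known. Then $\Lambda=\mathsf P(\eta)$.*

*(b) Unknown level. The level $\eta\le\alpha<1$ is unknown, and $\nu$ is known and gives mass at most $1/4$ to the support of each $\pi(\cdot|s)$. Then $\Lambda=\mathsf P(\alpha)$.*

*(c) Unknown smooth errors. Both $\eta\le\alpha$ and $\nu$ are unknown, and $\nu$ is $\rho$-smooth and vanishes on the support of $\pi^\star(\cdot|s)$. Every nonzero action probability in $\Pi$ is at least $p_{\min}>\alpha\rho/(1-\alpha)$. Then*

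$$\Lambda=\big(\sqrt{1-\alpha}-\sqrt{\alpha\rho/p_{\min}}\big)^{-2}.$$

*For deterministic classes, $\nu$ need not vanish anywhere.*

*(d) Arbitrary contamination. Both $\eta\le\alpha$ and $\nu$ are unknown. At each state, any two policies either agree or are at total variation distance at least $\tau>\alpha/(1-\alpha)$. Then $\Lambda=((1-\alpha)\tau-\alpha)^{-2}$.*

*(e) Margin. The class is deterministic, and the label equals the expert's action with probability exceeding that of any other action by at least $g>0$. Then $\Lambda=g^{-2}$.*

In (a), the episode count for logarithmic $K$ is that of [5], and the new part is the number of deployments. Case (b) gives the same rate without knowledge of the noise level. It covers, for example, top-$k$ sampling from a large vocabulary with uniform noise. Case (c) with $p_{\min}=1$ is the unknown-corruption rate of [4], now with high probability. Case (e) replaces smoothness by a margin, as anticipated in a footnote of [4].

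## 5 The Optimal Tradeoff between Deployments and Episodes

We now fix any set $\mathcal P\subseteq\Delta(\mathcal A)$ of permitted action distributions, and any model of the form $U_s(\pi)=U(\pi(\cdot|s))$. Define

$$
\chi=\sup_{p\ne p'\in\mathcal P}\ \frac{\mathsf H^2(p,p')}{\min_{q\in U(p),\,q'\in U(p')}\mathsf H^2(q,q')}.
$$

By data processing, $\chi\ge1$ whenever the adversary has the option of passing clean actions through one fixed channel.

Let $n^\star(\varepsilon,N,K)$ be the least $n$ with the following property. For every MDP, of any horizon, and every class of at most $N$ policies with values in $\mathcal P$, some $K$-batch learner with $n$ episodes achieves $D(\hat\pi)\le\varepsilon$ with probability at least $3/4$, for every expert in the class and every allowed labeling process.

**Theorem 4.** *Let $1\le\chi\le\infty$, $N\ge2$, $K\ge1$ and $\varepsilon\le1/64$. Put $\Phi_K=K(N^{1/K}-1)$. Then*

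$$
\frac{\chi}{\varepsilon}\max\Big\{\log N,\ \frac{\Phi_K}{\log\log(8N)}\Big\}\ \lesssim\ n^\star(\varepsilon,N,K)\ \lesssim\ \frac{\chi\,\Phi_K}{\varepsilon}.
$$

*If $\mathcal P$ consists of point masses, then $n^\star(\varepsilon,N,K)\asymp\chi\Phi_K/\varepsilon$.*

For $K\ge\log N$ we have $\Phi_K\asymp\log N$, so the bounds match for every model. In particular, horizon-free imitation is possible exactly when $\chi<\infty$. For deterministic experts, $\Theta(\log N)$ batches are necessary and sufficient to reach the fully online rate.

One might hope to avoid redeployment by letting rollouts follow the teacher. Without noise this works, since a single batch then supplies demonstrations for behavior cloning. Any constant noise level restores the factor $N^{1/K}$.

**Proposition 1.** *Let $\mathcal A=\{0,1\}$, let $\nu$ be uniform, and let $\eta\in(0,1)$ be known. Allow each rollout to read its own labels, including the current one, before acting. For $N\ge2$, $K\ge1$ and $\varepsilon\le1/64$, there are an MDP and a class of at most $N$ deterministic policies on which any $K$-batch learner needs $n\gtrsim\eta N^{1/K}/\varepsilon$ episodes to reach error $\varepsilon$ with probability $3/4$.*

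Both results are proved in Appendix D.

## 6 Discussion

The cost of horizon-free imitation splits into a factor $\chi$ for the corruption and a factor $\Phi_K$ for the class and the number of deployments. The table summarizes our results at constant confidence.

| Setting | Episodes | Status |
|---|---|---|
| Any experts, $K\ge\log N$ | $\chi\log N/\varepsilon$ | Tight |
| Deterministic experts, any $K$ | $\chi\Phi_K/\varepsilon$ | Tight |
| Stochastic experts, any $K$ | $\chi\Phi_K/\varepsilon$ | Tight up to $\log\log N$ |

### 6.1 Limitations

RIVET enumerates pairs of policies, needs the sets $U_s(\pi)$, and has large constants. Theorem 4 takes the worst case over horizons, so it does not show that the $H$-dependent rates in Corollary 1 are tight for small $K$. We do not claim that the factor $\delta^{-1/K}$ is necessary. Our optimality statements concern Hellinger error; for known noise, [5] also determines the rate in reward.

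### 6.2 Related Work

**Noisy experts.** The closest works are [4] and [5]. The latter also has a section on approximate knowledge of the model; our comparisons are with its minimax theorem. Sekhari et al. [8] earlier separated offline from online IL with a noisy expert, using a margin condition along the expert's trajectories.

**Comparison inequalities.** Rolling out a draw from the current weights, and comparing two draws on each other's trajectories, is the approach of [5]. It extends a deterministic argument of Li and Zhang [9]. Our Lemma 3 is a robust version of [5, Theorem 3], combined with a one-sided comparison like that of Liu, Wei and Zimmert [10]. Its one-step calculation appears in [5], where it is attributed to Dzhaparidze and Valkeila.

**Robust aggregation.** Selection by pairwise robust tests goes back to Le Cam and Birgé [6, 11], and Baraud [12] builds posteriors from such tests. Appel and Kosoy [13] give an online estimator for convex-set models that updates after each observation. Equation (1) is a quantal response equilibrium [14], of the kind used in preference learning [15]. Our contribution is to show that this update gains a factor proportional to the batch size in IL, and that this gain is essentially optimal.

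### 6.3 Future Directions

It remains to close the $\log\log N$ gap for stochastic experts, to find the exact batch tradeoff at a fixed horizon, and to obtain an oracle-efficient algorithm.

## A Technical Tools

We use the standard facts that $\sqrt{\mathsf H^2}$ is a metric, that $\mathsf H^2\le\mathrm{TV}\le\sqrt{2\mathsf H^2}$, and that $1-\mathsf H^2$ is multiplicative over products. In particular, $\mathsf H^2$ is subadditive over products.

**Proof of Lemma 1.** Fix $s$ and an unordered pair $\{\pi,\pi'\}$, and write $\tilde d=\tilde d_s(\pi,\pi')$. If $\tilde d=0$, take $\varphi=0$. Otherwise, consider $\mathbb E_qe^{\varphi}+\mathbb E_{q'}e^{-\varphi}$. It is convex in $\varphi\in\mathbb R^{\mathcal A}$ and linear in $(q,q')\in U_s(\pi')\times U_s(\pi)$. Its infimum over $\varphi$ is $2\sum_a\sqrt{q(a)q'(a)}$. By Sion's minimax theorem,

$$\inf_\varphi\Big(\max_q\mathbb E_qe^\varphi+\max_{q'}\mathbb E_{q'}e^{-\varphi}\Big)=2(1-\tilde d).$$

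Choose $\varphi$ for which the sum is at most $2-\tilde d$. Adding a constant to $\varphi$ makes both maxima equal to their geometric mean, which is at most $1-\tilde d/2\le e^{-\tilde d/2}$. Use $\varphi$ for $(\pi,\pi')$ and $-\varphi$ for $(\pi',\pi)$. ∎

**Proof of Lemma 2.** Write $w,w',L$ for $w_k,w_{k+1},L_k$. By induction, $w$ has full support. The normalized right side of (1) is a continuous self-map of $\Delta(V_k)$, so Brouwer's theorem gives a solution.

By (1), the quantity $\log(w(\pi)/w'(\pi))+\mathbb E_{\mu\sim w'}L(\pi,\mu)$ is constant on $V_k$. Since $L$ is antisymmetric, its average under $w'$ is $\mathbb E_{w'}\log(w/w')$. Evaluating the constant at $\pi^\star$ gives

$$
\log\frac{w(\pi^\star)}{w'(\pi^\star)}+\mathbb E_{w'}\log f=\mathbb E_{\pi\sim w'}\log\frac{w(\pi)f(\pi)e^{L(\pi,\pi^\star)}}{w'(\pi)}.
$$

Jensen's inequality finishes the proof. ∎

## B Proofs from Section 3

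Fix $\Lambda\ge1$ and write $b=b(\Lambda)$. We measure the evidence against $\pi$ in one rollout of $\mu$ by

$$\gamma(\pi;\mu)=1-\mathbb E^\mu\exp\Big(-\frac12\sum_{h\le H}\tilde d_{s_h}(\pi,\pi^\star)\Big).$$

### B.1 From Evidence to Error

**Lemma 3.** *With $C_0=1000$, all $\pi,\mu\in\Pi$ satisfy*

$$D(\pi)\le C_0\big[b+\Lambda\gamma(\pi;\mu)+\min\{\Lambda\gamma(\mu;\pi),\,D(\mu)\}\big].$$

*Proof.* **One step.** Let $\psi(z)=(1-z)/(1+z)$, which is convex, decreasing and bounded by $1$ in absolute value on $[0,\infty)$. For distributions $p,p^\star$ and $z\ge0$, we claim that

$$\mathbb E_{a\sim p^\star}\,\psi\big(zp(a)/p^\star(a)\big)-\psi(z)\le4\mathsf H^2(p,p^\star).\tag{2}$$

The case $z=0$ is trivial. Otherwise put $u=z/(1+z)$ and $r=up+(1-u)p^\star$. Summing over the support of $r$, the left side equals

$$2u\Big(1-\sum\frac{pp^\star}{r}\Big)=2u\sum\frac{u(1-u)(p-p^\star)^2}{r}.$$

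Cauchy–Schwarz gives $r\ge u(1-u)(\sqrt p+\sqrt{p^\star})^2$, which proves (2).

**Stopped trajectories.** Unmarked probabilities and expectations below are under $\mathbb P^{\pi^\star}$. Define

$$Z_h^\pi=\prod_{i\le h}\frac{\pi(a_i|s_i)}{\pi^\star(a_i|s_i)},\qquad X_h^\pi=\sum_{i\le h}d_{s_i}(\pi,\pi^\star).$$

The process $Z^\pi$ is a nonnegative supermartingale, so $\psi(Z^\pi)$ is a submartingale. By (2), $\psi(Z^\pi)-4X^\pi$ is a supermartingale. Applying (2) to whole trajectories also gives $\mathbb E\psi(Z_H^\pi)\le4D(\pi)$. Hence every stopping time $T\le H$ satisfies

$$\mathbb E\psi(Z_T^\pi)\le4\min\{\mathbb EX_T^\pi,D(\pi)\}.$$

The function $\psi(z)+(z-1)/2=(1-z)^2/(2+2z)$ is nonnegative, and it is at least $1/6$ for $z\le1/3$. Since $\mathbb EZ^\pi_T\le1$,

$$\mathbb P(Z_T^\pi\le1/3)\le24\min\{\mathbb EX_T^\pi,D(\pi)\}.\tag{3}$$

The same holds for $\mu$. Also, $1-\sqrt z\le\psi(z)$ gives

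$$D(\pi)\le\mathbb E\psi(Z_H^\pi)\le4\mathbb EX_T^\pi+2\mathbb P(T<H).\tag{4}$$

**Changing the rollout policy.** Let $T_1$ be the first $h$ at which $Z_h^\pi\le1/3$, $Z_h^\mu\le1/3$ or $X_h^\pi\ge1$, and let $T_1=H$ if there is none. Define $T_2$ in the same way, but also stop when $X_h^\mu\ge1$.

Let $T\in\{T_1,T_2\}$ and $Y_h=\min\{1,\sum_{i\le h}\tilde d_{s_i}(\pi,\pi^\star)\}$. On $\{T\ge h\}$ we have $Z_{h-1}^\mu>1/3$. The increment $Y_h-Y_{h-1}\ge0$ does not depend on $a_h$. Therefore

$$
\mathbb EY_T\le3\sum_h\mathbb E\big[Z_{h-1}^\mu(Y_h-Y_{h-1})\big]\le3\,\mathbb E^\mu Y_H\le9\gamma(\pi;\mu),
$$

where the last step uses $\min\{1,y\}\le3(1-e^{-y/2})$. Since $X_T^\pi\le2$ and $\Lambda\ge1$, Definition 3 gives

$$\mathbb EX_T^\pi\le2\,\mathbb E\min\{1,X_T^\pi\}\le2\Lambda\mathbb EY_T+2b\le18\Lambda\gamma(\pi;\mu)+2b.$$

By symmetry, $\mathbb EX_{T_2}^\mu\le18\Lambda\gamma(\mu;\pi)+2b$. Finally, (3), (4) and Markov's inequality give

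$$
D(\pi)\le54\,\mathbb EX_{T_1}^\pi+48D(\mu),\qquad D(\pi)\le54\,\mathbb EX_{T_2}^\pi+50\,\mathbb EX_{T_2}^\mu.
$$

Substituting proves the lemma. ∎

### B.2 Progress in One Batch

Set

$$
\lambda=100e^{\beta/K},\qquad\sigma=\lambda/m,\qquad\varepsilon_0=C_0(b+\Lambda\sigma),\qquad\varepsilon_{i+1}=\varepsilon_0+C_0\varepsilon_i.
$$

Lemma 3 has two consequences:

$$D(\pi)>\varepsilon_0\ \Longrightarrow\ \gamma(\pi;\mu)+\gamma(\mu;\pi)>\sigma\quad\text{for all }\mu\in\Pi,\tag{5}$$

$$D(\pi)>\varepsilon_{i+1}\text{ and }D(\mu)\le\varepsilon_i\ \Longrightarrow\ \gamma(\pi;\mu)>\sigma.\tag{6}$$

Let $\mathcal F_k$ be the history through batch $k$, and let $G_k(\pi)=\mathbb E_{\mu\sim w_k}\gamma(\pi;\mu)$. Condition on the rollouts of batch $k$ and apply Lemma 1 to its labels one at a time. The rollouts are i.i.d. given $\mathcal F_{k-1}$, so

$$\mathbb E\big[e^{L_k(\pi,\pi^\star)}\mid\mathcal F_{k-1}\big]\le(1-G_k(\pi))^m\le e^{-mG_k(\pi)}.\tag{7}$$

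Let $B_k=w_k(\{D>\varepsilon_1\})$ be the weight of inaccurate policies. Let $Q_k=w_k(\pi^\star)/w_{k+1}(\pi^\star)$ if $\pi^\star\in V_k$, and $Q_k=0$ otherwise.

**Lemma 4.** *For each $k\le K$, we have $\mathbb E[Q_k\max\{1,\lambda B_{k+1}\}\mid\mathcal F_{k-1}]\le11$.*

*Proof.* Write $w,G$ for $w_k,G_k$. For $y\ge0$, let $S=\{D>\varepsilon_0,\ G\le y\}$. By (5),

$$y\,w(S)\ge\sum_{\pi,\mu\in S}w(\pi)w(\mu)\gamma(\pi;\mu)\ge\frac\sigma2w(S)^2.$$

Thus $w(S)\le2y/\sigma$, and

$$\sum_{\pi:\,D(\pi)>\varepsilon_0}w(\pi)e^{-mG(\pi)/2}\le\int_0^\infty\frac m2e^{-my/2}\,\frac{2y}\sigma\,dy=\frac4\lambda.\tag{8}$$

Let $\omega=w(\{D\le\varepsilon_0\})$, which is positive because $D(\pi^\star)=0$. Define the $\mathcal F_{k-1}$-measurable function

$$
f(\pi)=\begin{cases}1/\omega,&D(\pi)\le\varepsilon_0,\\ \lambda,&\varepsilon_0<D(\pi)\le\varepsilon_1,\\ \lambda e^{\lambda\omega/2},&D(\pi)>\varepsilon_1.\end{cases}
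$$

By (6), $G\ge\omega\sigma$ on $\{D>\varepsilon_1\}$. Hence $f\le\lambda e^{mG/2}$ on $\{D>\varepsilon_0\}$, and (8) gives $\sum_\pi w(\pi)f(\pi)e^{-mG(\pi)}\le5$.

Put $u=\lambda\omega$. Since $e^{B_{k+1}u/2}\ge\max\{1,B_{k+1}u/2\}$,

$$
\exp\big(\mathbb E_{w_{k+1}}\log f\big)\ge\frac{\lambda e^{B_{k+1}u/2}}{\max\{1,u\}}\ge\frac{\lambda B_{k+1}}2.
$$

Lemma 2 and (7) now give $\mathbb E[Q_k\lambda B_{k+1}\mid\mathcal F_{k-1}]\le10$. With $f\equiv1$ they give $\mathbb E[Q_k\mid\mathcal F_{k-1}]\le1$. Add the two bounds. ∎

### B.3 Proof of Theorem 3

Since $\varepsilon_2\lesssim b+\Lambda Ke^{\beta/K}/n$, it suffices to show that $\mathbb P(D(\hat\pi)>\varepsilon_2)\le\delta$.

By (7), Markov's inequality and a union bound, the event

$$\mathcal E=\Big\{\sum_{k\le K}\big(L_k(\pi,\pi^\star)+mG_k(\pi)\big)\le\beta\ \text{ for all }\pi\in\Pi\Big\}$$

has probability at least $1-\delta/2$. On $\mathcal E$ we have $\pi^\star\in V_K$. Let $I$ be the number of $k\le K$ with $B_k\le1/2$.

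**Case 1: $\mathcal E$ holds and $I>4\beta/\lambda$.** Suppose $D(\pi)>\varepsilon_2$. By (6), $G_k(\pi)\ge\sigma/2$ whenever $B_k\le1/2$. Therefore

$$\sum_kL_k(\pi^\star,\pi)\ge\lambda I/2-\beta>\beta,$$

so $\pi\notin V_K$. In this case $D(\hat\pi)\le\varepsilon_2$.

**Case 2: $\mathcal E$ holds and $I\le4\beta/\lambda$.** Call this event $\mathcal E'$. On it, $\prod_kQ_k=w_1(\pi^\star)/w_{K+1}(\pi^\star)\ge1/|\Pi|$. Since $\beta/K\le\log\lambda$ and $\lambda\ge100$,

$$I\log(\lambda/2)\le4K(\log\lambda)^2/\lambda\le K.$$

At least $K-1-I$ of the numbers $B_2,\dots,B_K$ exceed $1/2$. Hence

$$
\prod_{k\le K}\max\{1,\lambda B_{k+1}\}\ge(\lambda/2)^{K-I}B_{K+1}\ge\Big(\frac\lambda{2e}\Big)^KB_{K+1}.
$$

By Lemma 4, $\prod_kQ_k\max\{1,\lambda B_{k+1}\}$ has expectation at most $11^K$. It follows that

$$
\mathbb P\big(\mathcal E'\cap\{D(\hat\pi)>\varepsilon_1\}\big)=\mathbb E[B_{K+1}\mathbf 1_{\mathcal E'}]\le|\Pi|\Big(\frac{22e}\lambda\Big)^K\le|\Pi|e^{-\beta}=\frac\delta2.
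$$

The total failure probability is at most $\delta$. ∎

**Remark** (Guarantee in expectation). Take $m=1$, $K=n$ and $V_K=\Pi$, and draw $\hat\pi$ from $w_k$ for a uniform $k\in[n]$. Lemma 2 with $f\equiv1$, (7) and Jensen's inequality give $\mathbb E\log Q_k\le-\mathbb E[\mathbb E_{w_k}G_k]$. Also $\sum_k\log Q_k\ge-\log|\Pi|$. Averaging Lemma 3 over $\pi,\mu\sim w_k$ then yields $\mathbb ED(\hat\pi)\le C_0(b+2\Lambda\log|\Pi|/n)$.

## C Proofs from Section 4

By Theorem 3, it suffices in each case to show that $b(C\Lambda)\le c\varepsilon$, for a small constant $c$ and some constant $C$. Fix a state. Let $p,p'$ be the action distributions of a candidate and of the expert, with distances $d,\tilde d$. For $\eta,\eta'\le\alpha$, the vectors $x=(1-\eta)p$ and $y=(1-\eta')p'$ satisfy

$$\|\sqrt x-\sqrt y\|_2^2\ge2\sqrt{(1-\eta)(1-\eta')}\,d\ge2(1-\alpha)d.\tag{9}$$

**Cases (a) and (b).** In (a), use singletons and put $\alpha=\eta'=\eta$. In (b), use the segments $\{(1-\eta)p+\eta\nu:0\le\eta\le\alpha\}$ and let $\eta,\eta'$ attain $\tilde d$. Define

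$$t=\|\sqrt{x+\eta\nu}-\sqrt{y+\eta\nu}\|_2^2\ge\sum_a\frac{(x_a-y_a)^2}{2(x_a+y_a+2\eta\nu_a)},\tag{10}$$

where the sum is over actions with $x_a+y_a>0$.

In (a), $t=2\tilde d$. In (b), the actions outside both supports have $\nu$-mass at least $1/2$, so $(\sqrt\eta-\sqrt{\eta'})^2\le4\tilde d$. Also $\|\sqrt{y+\eta\nu}-\sqrt{y+\eta'\nu}\|_2\le|\sqrt\eta-\sqrt{\eta'}|$. The triangle inequality gives $t\le(\sqrt2+2)^2\tilde d\le12\tilde d$.

We use $(\sqrt{x_a}-\sqrt{y_a})^2\le\min\{(x_a-y_a)^2/(x_a+y_a),\,|x_a-y_a|\}$. Under domination, $\eta\nu_a\le\frac{\alpha\kappa}{1-\alpha}(x_a+y_a)$ throughout the sum in (10). Thus (9) gives

$$d\le\frac{12}{1-\alpha}\Big(1+\frac{2\alpha\kappa}{1-\alpha}\Big)\tilde d.$$

For arbitrary $\nu$, the actions with $x_a+y_a\ge2\eta\nu_a$ contribute at most $4t$ to $\|\sqrt x-\sqrt y\|_2^2$. By Cauchy–Schwarz, the others contribute at most $\sqrt{8\eta t}$. Hence, by AM–GM,

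$$
d\le\frac{24\tilde d+5\sqrt{\alpha\tilde d}}{1-\alpha}\le\Big(\frac{24}{1-\alpha}+\frac{7\alpha H}{(1-\alpha)^2c\varepsilon}\Big)\tilde d+\frac{c\varepsilon}H.
$$

The better of the two bounds proves the claim.

**Case (c).** Let $U(p)$ consist of all $(1-\eta)p+\xi$, where $0\le\eta\le\alpha$, $0\le\xi\le\alpha\rho$, $\sum_a\xi_a=\eta$, and $\xi$ vanishes on the support of $p$. This set is compact and convex. For a point mass $p$ it contains every $\rho$-smooth corruption of level at most $\alpha$, because noise on the expert's action can be absorbed into the first term.

Put $r^2=\alpha\rho/((1-\alpha)p_{\min})<1$. Take $q=x+\xi\in U(p)$ and $q'=y+\xi'\in U(p')$. On the common support, $q=x$ and $q'=y$. If $x_a>0=y_a$, then $q_a=x_a$ and $q'_a\le r^2x_a$, and the opposite case is symmetric. So $\|\sqrt q-\sqrt{q'}\|_2\ge(1-r)\|\sqrt x-\sqrt y\|_2$. By (9), $\tilde d\ge(1-r)^2(1-\alpha)d=d/\Lambda$.

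**Cases (d) and (e).** In (d), use $U(p)=(1-\alpha)p+\alpha\Delta(\mathcal A)$. In (e), use the polytope defined by the margin inequalities. If $p\ne p'$, the two sets are at total variation distance at least $(1-\alpha)\tau-\alpha$ and $g$, respectively. Thus $\tilde d\ge1/(2\Lambda)\ge d/(2\Lambda)$. ∎

## D Proofs from Section 5

### D.1 Proof of Theorem 4

For the upper bound, we may assume $\chi<\infty$, and then $b(\chi)=0$. Apply Theorem 3 with $\delta=1/4$ and $K'=\min\{K,\lceil\log N\rceil\}$ batches. We have $K'N^{1/K'}\lesssim\Phi_K$, because $N^{1/K'}\ge\sqrt e$ and $\Phi_K\ge\log N$.

For the lower bounds, fix distinct $p_0,p_1\in\mathcal P$ and put $d=\mathsf H^2(p_0,p_1)$. Let $q_0\in U(p_0)$ and $q_1\in U(p_1)$ attain the minimum distance $\tilde d$. Wherever the expert plays $p_j$, labels are drawn independently from $q_j$.

Put $\ell=\lfloor\log_2N\rfloor$ and $\zeta=64\varepsilon$. Policies are indexed by $\theta\in\{0,1\}^\ell$. The initial state makes an episode *active* with probability $\zeta$. Otherwise the episode stays in a separate region where all policies play $p_0$. We prove two bounds in terms of $d/\tilde d$ and then take the supremum over $p_0,p_1$.

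**The logarithmic bound.** This is Assouad's method. Let $J=\lceil1/d\rceil$. An active episode enters one of $\ell$ corridors of length $J$, chosen uniformly, and traverses it regardless of the actions. In corridor $i$, policy $\pi_\theta$ plays $p_{\theta_i}$.

Let $\hat\theta_i$ index whichever of $p_0^{\otimes J},p_1^{\otimes J}$ is closer to the action law of $\hat\pi$ in corridor $i$. These two laws satisfy $\mathsf H^2\ge1/2$. By the triangle inequality, $D(\hat\pi)\ge\zeta F/8$, where $F$ is the fraction of wrong bits in $\hat\theta$.

The joint law of states and labels does not depend on the learner. Flipping one bit of $\theta$ changes it by at most $n\zeta J\tilde d/\ell$ in $\mathsf H^2$. If this is at most $1/32$, the change in total variation is at most $1/4$, so $\mathbb EF\ge3/8$ for uniform $\theta$. Then $\mathbb P(F>1/8)\ge2/7>1/4$, and the learner fails. Hence

$$n\gtrsim\frac d{\tilde d}\cdot\frac{\log N}\varepsilon.\tag{11}$$

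If $\tilde d=0$, no finite $n$ succeeds.

**The batch bound: construction.** Now let $J$ be the least positive integer with $(1-d)^J\le1/(4\ell)$. Then $J\lesssim\log\log(8N)/d$, and $J=1$ for point masses.

An active episode descends a binary tree of depth $\ell$. Each internal node $u$ is a corridor of $J$ steps whose states record the actions taken in it. At its end, the episode moves to the child $u1$ if those actions are more likely under $p_1^{\otimes J}$ than under $p_0^{\otimes J}$, and to $u0$ otherwise.

Write $\preceq$ for the prefix order. At node $u$, policy $\pi_\theta$ plays $p_1$ if $u1\preceq\theta$, and $p_0$ otherwise. Each step of its descent leaves the path to $\theta$ with probability at most $(1-d)^J$. So an active episode of $\pi_\theta$ reaches the leaf $\theta$ with probability at least $3/4$.

If $D(\hat\pi)\le\varepsilon$, the active episodes of $\hat\pi$ and $\pi_\theta$ are within total variation distance $\sqrt{2/64}<1/4$. The most likely leaf $\hat\theta$ of $\hat\pi$ is then $\theta$. It remains to bound the probability of identifying $\theta$.

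**The information in one batch.** Suppose $c_u$ rollouts of batch $k$ visit $u$. The two possible laws of the labels at $u$ have total variation distance

$$t_u\le\min\Big\{1,\sqrt{2J\tilde d\,c_u}\Big\}.$$

Write these laws as $(1-t_u)r_u+t_ur_{u,j}$ for $j\in\{0,1\}$. We can generate the labels by declaring each node *open* independently with probability $t_u$. A closed node uses $r_u$, and an open node uses $r_{u,j}$ with $j=\mathbf 1\{u1\preceq\theta\}$.

Let $v_0$ be the root. Let $v_k$ be the longest prefix of $\theta$ in

$$\mathcal C_k=\{v_{k-1}\}\cup\{u1:\ u\succeq v_{k-1},\ u\text{ open in batch }k\}.$$

For every open node $u$, we have $u1\preceq\theta$ if and only if $u1\preceq v_k$. Thus $\theta$ enters the experiment only through the choices $v_k\in\mathcal C_k$. Define

$$S_k=\sum_{v\in\mathcal C_k}2^{-\frac34(|v|-|v_{k-1}|)},\qquad y_k=1+2J\tilde d\zeta m_k.$$

Condition on $\theta$, the earlier batches and the policies chosen for batch $k$. There are at most $2^i$ nodes $i$ levels below $v_{k-1}$, and their counts $c_u$ have expected sum at most $\zeta m_k$. By Cauchy–Schwarz and Jensen's inequality, the expected number of open nodes among them is at most $\min\{2^i,\sqrt{2^iy_k}\}$. Hence the conditional expectation of $S_k$ is at most

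$$1+2^{-3/4}\sum_{i\ge0}\min\{2^{i/4},\,2^{-i/4}y_k^{1/2}\}\le9y_k^{1/4}.$$

So $\prod_kS_k/(9y_k^{1/4})$ has mean at most one. By AM–GM, $\prod_ky_k\le y^K$, where $y=1+2J\tilde d\zeta n/K$. Markov's inequality shows that, for every $\theta$,

$$\prod_kS_k\le M:=4\cdot9^Ky^{K/4}\qquad\text{with probability at least }3/4.$$

**Guessing the prefixes.** Let $\mathbb P_\theta$ be the law of the experiment. Define $\mathbb Q$ in the same way, except that $v_k$ is drawn from $\mathcal C_k$ with probabilities $2^{-\frac34(|v|-|v_{k-1}|)}/S_k$, and open nodes use $j=\mathbf 1\{u1\preceq v_k\}$. The law $\mathbb Q$ does not depend on $\theta$. Restricting to outcomes where every draw equals the choice dictated by $\theta$ gives

$$
\mathbb Q(\hat\theta=\theta)\ge\mathbb E_\theta\Big[\mathbf 1\{\hat\theta=\theta\}\frac{2^{-3|v_K|/4}}{\prod_kS_k}\Big]\ge\frac{2^{-3\ell/4}}M\Big(\mathbb P_\theta(\hat\theta=\theta)-\frac14\Big).
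$$

For a successful learner, summing over the $2^\ell$ values of $\theta$ yields $2M\ge2^{\ell/4}$. Therefore $y\ge72^{-4}2^{\ell/K}\ge N^{1/K}/(2\cdot72^4)$.

If $N^{1/K}\ge4\cdot72^4$, this gives

$$n\gtrsim\frac{KN^{1/K}}{J\tilde d\,\varepsilon}.$$

Otherwise $\Phi_K\lesssim\log N$, and (11) already suffices. The two bounds on $J$ now prove the general and the deterministic statements. ∎

### D.2 Proof of Proposition 1

Let $W=\lfloor(N/2)^{1/K}\rfloor\ge N^{1/K}/4$. Draw $\theta=(\theta_1,\dots,\theta_K,c)$ uniformly from $[W]^K\times\{0,1\}$. Let the word $x_\theta$ consist of $K$ blocks of length $W$, followed by the bit $c$. Block $k$ has a single $1$, at position $\theta_k$.

An episode is active with probability $\zeta=64\varepsilon$, and its state is then the word of actions played so far. The expert continues $x_\theta$ from any prefix of it, and plays $0$ at all other states. As in Appendix D.1, an output with error at most $\varepsilon$ identifies $c$.

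Consider a modified experiment in which, during batch $k$, all labels after block $k$ are generated as if the expert played $0$. This experiment is independent of $c$. Its batches before $k$ depend only on $\theta_1,\dots,\theta_{k-1}$. It can be coupled to agree with the real experiment unless, for some $k$, an active episode of batch $k$ writes the first $k$ blocks of $x_\theta$ correctly.

Fix an active episode of batch $k$ in the modified experiment. Condition on the earlier batches and on $\theta_1,\dots,\theta_{k-1}$, so that $\theta_k$ is still uniform. Suppose for a moment that all labels in block $k$ were also generated from action $0$. Let $r_i$ be the probability that the episode would then write the first $k-1$ blocks correctly and place its first $1$ of block $k$ at position $i$. Clearly $\sum_ir_i\le1$.

When $\theta_k=i$, only one label read before that action has a different law, and its likelihood ratio is at most $2/\eta$. So the episode writes the first $k$ blocks correctly with probability at most $\frac1W\sum_i2r_i/\eta\le2/(\eta W)$.

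By a union bound, the learner identifies $c$ with probability at most $1/2+2\zeta n/(\eta W)$. Success with probability $3/4$ therefore requires $n\ge\eta W/(8\zeta)\gtrsim\eta N^{1/K}/\varepsilon$. ∎
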